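\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\OP}{\mathcal{O}_{\Pr}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\Pperp}{\mathcal{P}_K^{\perp}}
\newcommand{\one}{\boldsymbol{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the convergence rates\\ in extremile scalar-on-function regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
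Local linear extremile regression on a functional covariate is a least squares problem whose dimension grows and whose weights depend on the responses. Battagliola and Bladt state rates for its conditional bias, its conditional variance and its nearest-neighbour version. We treat all three through one exact decomposition of the estimator, with no entrywise expansions and no block inversion. The statements require correction: a non-degeneracy condition on the design is missing, an eigenvalue factor must be removed from the variance, and the derivative in the bias depends on how the weights are defined. We prove the corrected theorems, and show by explicit examples that each of these three changes is needed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In many regression problems the tails of the response matter as much as its centre. Extremiles \cite{DGS19} describe the tails through expected maxima and minima. Since they minimize a weighted quadratic loss, their conditional versions can be estimated by local linear least squares \cite{DGS22}.

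For covariates that are curves, local linear estimators of the mean were proposed in \cite{BG09,BFV10}. Ferraty and Nagy \cite{FN22} analysed the version in which the slope is projected on $K\to\infty$ basis functions, and Battagliola and Bladt \cite{BB} carried it over to extremiles. The main result of \cite{BB}, stated there as Theorems 3.1--3.3, gives the orders of the conditional bias and variance and the rate under a $k$-nearest-neighbour (kNN) bandwidth. The only argument we know for it follows \cite{FN22}: every entry of several moment matrices is expanded, and one of them is inverted by blocks. This takes eight lemmas and two corollaries, whose proofs largely refer to the supplement of \cite{FN22}.

In this paper we give a self-contained proof from three short lemmas. A lower bound on the local design matrix, obtained from Chebyshev's inequality, replaces all the expansions. After whitening, the estimator is the sum of a noise-free fit, a centred linear term and a remainder. The three theorems are read off from this identity, for both bandwidths at once. We bound the actual conditional moments, whereas \cite{BB} treats the inverse matrix as a function of the covariates although it depends on the responses. Two of our three lemmas serve only this purpose, and are not needed for mean regression.

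The theorems of \cite{BB} cannot be proved exactly as printed, because each is false. We make three corrections, all justified in Section~\ref{sec:examples}.
\begin{enumerate}[label=(\alph*)]
\item We remove a factor $\lambda_K\to0$ from the variance bound.
\item We distinguish the weights $J_\tau(F(Y_i|x))$, which define the estimator in \cite{BB}, from the weights $J_\tau(F(Y_i|X_i))$, to which its assumptions and its calculation of expectations apply. Our proof covers both. For the second, the bias and kNN rates are the printed ones. For the first, a different derivative appears, and smoothness and moment conditions are placed on those weights.
\item We add the design condition \eqref{eq:D} below. Without it the estimator can be inconsistent.
\end{enumerate}
In addition, for $\tau\neq1/2$ our variance bound has an extra term. It is negligible compared with the squared bias bound, and we do not claim that it is sharp.

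The tools are borrowed. Controlling a local polynomial estimator through a lower bound on its design matrix is classical \cite[Section 1.6]{Tsy09}. Whitening and centring at the best linear fit are standard in random design regression \cite{HKZ14}, where negative moments of the smallest eigenvalue are used to bound expected risks \cite{Mou22}. Lemma~\ref{lem:cosh} and its proof are taken, in weakened form, from Pinelis \cite{Pin94}. For functional estimators with a single slope, non-degeneracy conditions appear in \cite{BFV10,MT26}.

Section~\ref{sec:prelim} fixes the notation, Section~\ref{sec:main} states the theorems, Section~\ref{sec:examples} presents the counterexamples and Section~\ref{sec:conclusion} concludes. The assumptions and all proofs are collected in the appendix.

\section{Preliminaries}
\label{sec:prelim}

We recall the two ingredients of the estimator.

\subsection{Conditional extremiles}

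Let $Y$ be real, let $X$ take values in $E=L^2(\mathcal S)$, and let $F(\cdot|u)$ be the CDF of $Y$ given $X=u$, assumed continuous. For $\tau\in[1/2,1)$ put $r(\tau)=\log(1/2)/\log\tau\ge1$ and $J_\tau(t)=r(\tau)t^{r(\tau)-1}$. For $\tau\in(0,1/2)$ put $J_\tau(t)=J_{1-\tau}(1-t)$. Thus $J_\tau$ is a bounded probability density on $[0,1]$, and $J_{1/2}=1$. The conditional extremile is
\[
\xi_\tau(u)=\E\big(YJ_\tau(F(Y|X))\mid X=u\big).
\]

\subsection{Local linear scalar-on-function regression}

Fix $x\in E$ and an orthonormal basis $(\phi_j)$ of $E$, and let $\Pperp$ project onto the orthogonal complement of $\phi_1,\dots,\phi_K$. Write $R=\|X-x\|$ and $\pi_x(h)=\Pr(R\le h)$. For a bandwidth $h$, the effective sample size and the vector of regressors are
\[
N=n\pi_x(h),\qquad z=\big(1,\ h^{-1}\langle\phi_1,X-x\rangle,\dots,\ h^{-1}\langle\phi_K,X-x\rangle\big)^\top .
\]
A local linear estimator is the intercept in a weighted regression of $Y$ on $z$. It does not depend on the sign or scale of the last $K$ regressors. As in \cite{FN22,BB}, $\lambda_K$ is the smallest eigenvalue of the $K\times K$ matrix
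\[
\Gamma_{jl}=\lim_{t\downarrow0}\,t^{-2}\,\E\big(\langle\phi_j,X-x\rangle\langle\phi_l,X-x\rangle\mid R=t\big).
\]
Bessel's inequality gives $\operatorname{tr}\Gamma\le1$, so $\lambda_K\le1/K$.

\section{Extremile scalar-on-function regression}
\label{sec:main}

Our conditions (C1)--(C5) are listed in Appendix~\ref{app:ass}. The labels (A1)--(A10) refer to the assumptions of \cite{BB}.

\subsection{Setting and problem formulation}

Fix $\tau$, and let $J$ be either of the weights
\[
\text{(W1)}\quad J=J_\tau(F(Y|x)),\qquad\qquad \text{(W2)}\quad J=J_\tau(F(Y|X)).
\]
As in the theorems of \cite{BB}, $F$ is the true CDF and the basis is deterministic. Let $(Y_i,X_i)$, $i\le n$, be independent copies of $(Y,X)$, with corresponding $R_i,z_i,J_i$, and let $\bX=(X_1,\dots,X_n)$. With a kernel $L$, $L_i=L(R_i/h)$ and $\be=(1,0,\dots,0)^\top$, the estimator is
\begin{equation}
\label{eq:est}
\hat\alpha_\tau=\be^\top\Big(\sum_i L_iJ_iz_iz_i^\top\Big)^{-1}\sum_i L_iJ_iz_iY_i .
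\end{equation}
The operator that it fits locally is
\[
m(u)=\frac{\E(JY\mid X=u)}{\E(J\mid X=u)},
\]
and we denote its derivative at $x$ by $m'$. For both weights $m(x)=\xi_\tau(x)$. For (W2) we have $m=\xi_\tau$ everywhere, so $m'$ is the derivative $\xi'_{\tau,x}$ of the extremile. The two weights coincide when $\tau=1/2$.

The design condition is that, for some $c>0$ and all large $n$,
\begin{equation}
\label{eq:D}
G:=\E(zz^\top\mid R\le h)\ \succeq\ c\Lambda,\qquad \Lambda:=\diag(1,\lambda_K,\dots,\lambda_K),\tag{D}
\end{equation}
in the order of positive semidefinite matrices. It says that the constant is not nearly a linear combination of the other regressors, and that $\lambda_K$, defined through a limit, is a valid lower bound at the bandwidth used. Both properties are also used in the proof in \cite{BB}. Sufficient conditions are given in Appendix~\ref{app:ass}.

Under the conditions below, $\hat\alpha_\tau$ is a.s.\ well defined and has a finite conditional second moment on an event determined by $\bX$ whose probability tends to one. Conditional moments are understood on that event.

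\subsection{Asymptotic bias}

\begin{theorem}[Asymptotic bias]
\label{th:bias}
Under (C1)--(C4) and \eqref{eq:D},
\[
\E(\hat\alpha_\tau|\bX)=\xi_\tau(x)+\OP\big(h\|\Pperp m'\|\big)+\OP(h^2).
\]
\end{theorem}

For (W2), conditions (C1)--(C5) follow from those of \cite{BB}, and this is the conclusion of their Theorem 3.1. The same is true for (W1) in Gaussian location models; see Appendix~\ref{app:ass}.

\subsection{Asymptotic variance}

Write $\beta=h\|\Pperp m'\|+h^2$ for the order of the bias.

\begin{theorem}[Asymptotic variance]
\label{th:var}
Under (C1)--(C4) and \eqref{eq:D},
\[
\Var(\hat\alpha_\tau|\bX)=\OP\Big(\frac1N+\frac{\beta^2}{N\lambda_K}\Big).
\]
If $\tau=1/2$ or $Nh^6=\bigo(1)$, then $\Var(\hat\alpha_\tau|\bX)=\OP(\{n\pi_x(h)\}^{-1})$.
\end{theorem}

By (C3), the second term is always $o(h^2\beta^2)$. The condition $Nh^6=\bigo(1)$ holds in particular whenever $\beta^2=\bigo(1/N)$, and so for the bandwidth that balances bias and variance.

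\subsection{Extremile estimator based on local bandwidth}

For each $i$, let $h_i^k$ be a radius, determined by $\bX$, for which the ball about $x$ contains exactly $k$ of the curves $X_j$ with $j\ne i$. This includes the rule of \cite{BB}. Let $\hat\alpha^\ell_\tau$ be \eqref{eq:est} with $L_i=L(R_i/h_i^k)$. In the conditions we now take the deterministic value $h=\pi_x^{-1}(k/n)$, so that $N=k$.

\begin{theorem}[Asymptotic behaviour with kNN bandwidth]
\label{th:knn}
Under (C1)--(C5) and \eqref{eq:D},
\[
\hat\alpha_\tau^\ell-\xi_\tau(x)=\OP\big(\|\Pperp m'\|\,\pi_x^{-1}(k/n)\big)+\OP\big(\{\pi_x^{-1}(k/n)\}^2\big)+\OP(k^{-1/2}).
\]
Moreover, the conclusions of Theorems~\ref{th:bias} and~\ref{th:var} hold for $\hat\alpha^\ell_\tau$.
\end{theorem}

\section{Counterexamples}
\label{sec:examples}

The statements in \cite{BB} concern (W1). They have $\xi'_{\tau,x}$ in place of $m'$, give the variance as $\OP(\lambda_K/N)$, and omit \eqref{eq:D}. The next result, which is not used in proving the theorems, explains our corrections.

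\begin{proposition}
\label{prop:ex}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $\tau=1/2$, $K\to\infty$, and let $\Var(Y|X=u)$ be bounded away from zero near $x$. Under (C2), the bound $\Var(\hat\alpha_\tau|\bX)=\OP(\lambda_K/N)$ fails. Even the bound $\OP(1/N)$ requires $G\succeq c\,\be\be^\top$ for some $c>0$ and all large $n$.
\item There is a model satisfying (A1)--(A10) and \eqref{eq:D}, with $\xi'_{\tau,x}=0$, in which for (W1) both
\[
\frac{\E(\hat\alpha_\tau|\bX)-\xi_\tau(x)}{h^2}\qquad\text{and}\qquad\frac{\hat\alpha^\ell_\tau-\xi_\tau(x)}{h^2+k^{-1/2}}
\]
tend to infinity in probability.
\item There is a model satisfying (A1)--(A10), with $\tau=1/2$, in which both estimators are inconsistent. Along a subsequence, their conditional bias equals $-1$ with probability tending to one.
\end{enumerate}
\end{proposition}

Part (c) concerns mean regression, and applies also to Theorem 1(i) in the arXiv version of \cite{FN22}.

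\section{Conclusion}
\label{sec:conclusion}

The rates for extremile scalar-on-function regression need only a lower bound on the local design matrix. Its entries, the limit of $\pi_x(sh)/\pi_x(h)$ and the smoothness of the kernel play no further role. Weights that depend on the responses add a remainder, which is controlled using only second moments of the weighted response.

Two questions are left aside: the effect of estimating $F$, and that of estimating the basis. The centred linear term in \eqref{eq:dec} below is also a natural starting point for the limit distribution asked for in \cite{BB}.

\appendix
\section{Proofs}

\subsection{Notation for proofs}

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|_{\rm op}$ for the operator norm. Positive constants $c,C$ do not depend on $n$ and may change from line to line. The set of active observations is $\cI=\{i:L_i>0\}$.

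\subsection{Assumptions}
\label{app:ass}

\begin{enumerate}[label=(C\arabic*)]
\item There is $m'\in E$ with $|m(u)-\xi_\tau(x)-\langle m',u-x\rangle|\le C\|u-x\|^2$ for $u$ near $x$.
\item $c\one_{[0,1]}\le L\le C\one_{[0,1]}$.
\item $0<\lambda_K\le1/K$, $Kh^2\to0$ and $h\lambda_K\sqrt N\to\infty$.
\item For some $\delta>0$ and all $u$ near $x$, $\E(J^2Y^2|X=u)\le C$ and $\E(J^{-\delta}|X=u)\le C$.
\item $\pi_x$ is continuous near $0$, $\pi_x(h)=k/n\to0$, and $\pi_x(2h)\ge\frac32\pi_x(h)$ for large $n$.
\end{enumerate}

\subsubsection*{Relation to the original assumptions}

The kernel being bounded, (A2) gives (C2). Next, (A3) and (A4) give (C3), and (A7) gives (C5). As printed, (A7) contains the impossible requirement $\sqrt K/\pi_x(k/n)\to0$. We read its growth conditions as those of (A4) with $h=\pi_x^{-1}(k/n)$.

For (W2), the Taylor expansion (A1) gives (C1). The continuity of $\Var(JY|X=u)$ in (A6) then gives the first half of (C4). The second half is automatic, because $F(Y|X)$ is uniform given $X$.

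For (W1), (C1) and (C4) are conditions on those weights. Some positivity is unavoidable: if $\Pr(J=0|X)>0$, the estimator is undefined with positive conditional probability. Suppose that $Y=\mu(X)+\varepsilon$ with independent Gaussian noise and that (A1) holds. Then $\xi_\tau-\mu$ is constant and $m$ is a smooth function of $\mu$, so (C1) holds with $m'$ a multiple of $\xi'_{\tau,x}$. Gaussian tail bounds give (C4) for small $\delta$.

\subsubsection*{The design condition}

Under (A3) and (A5), for fixed $K$ and $h\to0$,
\[
G\to G^*=\begin{pmatrix}1&\mu_1\gamma^\top\\ \mu_1\gamma&\mu_2\Gamma\end{pmatrix},
\]
where $\mu_p=\lim_{h\downarrow0}\E((R/h)^p|R\le h)$ and $\gamma_j=\lim_{t\downarrow0}t^{-1}\E(\langle\phi_j,X-x\rangle|R=t)$. Suppose that $\mu_1^2<\mu_2$, as happens when $\pi_x$ is regularly varying with positive index. Jensen's inequality gives $(\gamma^\top b)^2\le b^\top\Gamma b$ for all $b\in\R^K$, and hence
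\[
G^*\succeq\big(1-\mu_1/\sqrt{\mu_2}\big)\diag(1,\mu_2\Gamma)\succeq c\Lambda ,
\]
with $c$ independent of $K$. So \eqref{eq:D} holds if $\|G-G^*\|_{\rm op}=o(\lambda_K)$, and in particular if $K$ grows slowly enough. If moreover $(X-x)/R$ is independent of $R$, it holds for any growth of $K$, since $G$ then has exactly the form of $G^*$ with the moments taken at $h$.

\subsection{Technical lemmas}

The first lemma contains all that we need about the covariates.

\begin{lemma}
\label{lem:design}
Assume (C2), (C3) and \eqref{eq:D}, and also (C5) for the local bandwidth. With probability tending to one,
\[
\#\cI\le2N,\qquad \max_{i\in\cI}R_i\le2h,\qquad \sum_{i\in\cI}z_iz_i^\top\succeq cN\Lambda .
\]
\end{lemma}

\begin{proof}
Let $\cI_0=\{i:R_i\le h\}$. Since $|z|^2\le1+R^2/h^2$, independence gives
\[
\E\Big|\sum_{i\in\cI_0}z_iz_i^\top-NG\Big|^2\le n\,\E\big(|z|^4\one_{R\le h}\big)\le4N .
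\]
The top left entry shows that $\#\cI_0=N+\OP(\sqrt N)$. For the global bandwidth, $\cI=\cI_0$.

For the local bandwidth, the number of $R_i\le2h$ is binomial with mean at least $3k/2$. It exceeds $k+1$ with probability tending to one, and these $R_i$ are a.s.\ distinct. If $X_i$ is among the $k$ nearest curves, then $R_i<h_i^k$. If it is not among the $k+1$ nearest, then $R_i>h_i^k$. So $\cI$ indexes the $k$ or the $k+1$ nearest curves. The sets $\cI$ and $\cI_0$ are therefore nested, and they differ in $\OP(\sqrt N)$ indices, each with $|z_i|^2\le5$.

In both cases $|\sum_{i\in\cI}z_iz_i^\top-NG|=\OP(\sqrt N)$, which is $o_{\Pr}(N\lambda_K)$ by (C3). Now use \eqref{eq:D} and $\Lambda\succeq\lambda_K\Id$.
\end{proof}

The other two lemmas handle the randomness of the weights.

\begin{lemma}[Pinelis]
\label{lem:cosh}
Independent centred random vectors $\zeta_j$ in a Euclidean space satisfy
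\[
\E\exp\Big|\sum_j\zeta_j\Big|\le2\exp\Big(\sum_j\E\,|\zeta_j|^2e^{|\zeta_j|}\Big).
\]
\end{lemma}

\begin{proof}
The Hessian of $y\mapsto\cosh|y|$ has eigenvalues $\cosh|y|$ and $\sinh|y|/|y|\le\cosh|y|$. Also $\cosh|y+t\zeta|\le e^{|\zeta|}\cosh|y|$ for $t\in[0,1]$. Taylor's formula gives $\E\cosh|y+\zeta_j|\le(1+\E|\zeta_j|^2e^{|\zeta_j|})\cosh|y|$. Iterate, and use $e^t\le2\cosh t$.
\end{proof}

\begin{lemma}
\label{lem:weights}
Let finitely many fixed vectors $v_i\in\R^d$ satisfy $\sum_iv_iv_i^\top=\Id$, and put $\epsilon^2=\sum_i|v_i|^4$. Let $(\omega_i,\eta_i)$ be independent pairs with
\[
0<\omega_i\le B,\qquad\E\omega_i=1,\qquad\E\omega_i^{-\delta}\le B,\qquad\E\eta_i=0,\qquad\E\eta_i^2\le s^2 .
\]
Put $M=\sum_i\omega_iv_iv_i^\top$ and $S=\sum_i\eta_iv_i$. If $\epsilon\le\min(1/2,\delta/32)$, then
\[
\E\big|(M^{-1}-\Id)S\big|^2\le C\epsilon^2s^2d,
\]
where $C$ depends only on $B$ and $\delta$.
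\end{lemma}

\begin{proof}
For each $i$ we bound $f=\|M^{-1}-\Id\|_{\rm op}$ by a variable independent of $\eta_i$. Let $y_j=\max(0,-\log\omega_j)$, so that $\E e^{\delta y_j}\le1+B$, and set
\[
U_i=\Big|\sum_{j\ne i}(\omega_j-1)v_jv_j^\top\Big|,\qquad V_i=\Big|\sum_{j\ne i}(y_j-\E y_j)v_jv_j^\top\Big| .
\]
The numbers $|v_jv_j^\top|/\epsilon$ are at most one and their squares sum to one. Lemma~\ref{lem:cosh} therefore gives
\begin{equation}
\label{eq:exp}
\E e^{U_i/\epsilon}\le C,\qquad \E e^{\delta V_i/(2\epsilon)}\le C .
\end{equation}
For a unit vector $u$, put $q_j=(u^\top v_j)^2$ and $q=\sum_{j\ne i}q_j=1-q_i\in[1/2,1]$. Then $\sum_{j\neq i}q_jy_j\le C+V_i$, and by Jensen's inequality
\[
u^\top Mu\ge\sum_{j\ne i}q_je^{-y_j}\ge q\exp\Big(-\frac1q\sum_{j\ne i}q_jy_j\Big)\ge c\,e^{-2V_i}.
\]
Since also $\|M-\Id\|_{\rm op}\le B\epsilon+U_i$, we get
\[
f\le\|M^{-1}\|_{\rm op}\|M-\Id\|_{\rm op}\le f_i:=C(\epsilon+U_i)e^{2V_i}.
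\]
The variable $f_i$ is independent of $\eta_i$. By \eqref{eq:exp}, $\E(\epsilon+U_i)^8\le C\epsilon^8$ and $\E e^{16V_i}\le C$, so the Cauchy--Schwarz inequality gives $\E f^4\le\E f_i^4\le C\epsilon^4$.

Now write $|S|^2=\sum_i\eta_i^2|v_i|^2+Q$, where $Q=\sum_{i\ne j}\eta_i\eta_jv_i^\top v_j$. We have $\sum_i|v_i|^2=d$ and $\E Q^2\le2s^4\sum_{i,j}(v_i^\top v_j)^2=2s^4d$. Hence
\[
\E\big(f^2|S|^2\big)\le\sum_i|v_i|^2\,\E f_i^2\,\E\eta_i^2+\big(\E f^4\,\E Q^2\big)^{1/2}\le C\epsilon^2s^2d.\qedhere
\]
\end{proof}

\subsection{Proofs of main theorems}

\begin{proof}[Proof of Theorems~\ref{th:bias}, \ref{th:var} and~\ref{th:knn}]
Let $\hat\alpha$ be either estimator. Take $n$ large and condition on $\bX$ in the event of Lemma~\ref{lem:design}. The $L_i$ are then fixed and the pairs $(J_i,Y_i)$ are independent. All expectations below are conditional, and all sums run over $\cI$.

\emph{1. Whitening.} Put $p_i=L_i\E J_i$. By (C4) and Jensen's inequality, $\E J_i\ge(\E J_i^{-\delta})^{-1/\delta}\ge c$, so $c\le p_i\le C$. Define
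\[
A=\sum_ip_iz_iz_i^\top,\qquad a=A^{-1/2}\be,\qquad v_i=\sqrt{p_i}\,A^{-1/2}z_i .
\]
Then $\sum_iv_iv_i^\top=\Id$, and so $|\sum_it_iv_i|^2\le\sum_it_i^2$ for all real $t_i$. Lemma~\ref{lem:design} gives $A^{-1}\preceq CN^{-1}\Lambda^{-1}$, whence
\begin{equation}
\label{eq:sizes}
|a|^2\le\frac CN,\qquad|v_i|^2\le\frac C{N\lambda_K},\qquad\epsilon^2:=\sum_i|v_i|^4\le\frac{CK}{N\lambda_K}\le\frac{C}{N\lambda_K^2}=o(h^2).
\end{equation}
The last chain uses $\sum_i|v_i|^2=K+1$ and (C3).

\emph{2. The noise-free fit.} Let $\bar\theta=A^{-1}\sum_ip_iz_im(X_i)$ and $\bar\alpha=\be^\top\bar\theta$. By (C1), $m(X_i)=z_i^\top\theta^*+r_i$, where
\[
\theta^*=\big(\xi_\tau(x),h\langle m',\phi_1\rangle,\dots,h\langle m',\phi_K\rangle\big)^\top,\qquad r_i=\langle\Pperp m',X_i-x\rangle+\bigo(h^2).
\]
Thus $|r_i|\le C\beta$ and $\bar\theta-\theta^*=A^{-1/2}w$, where $w=\sum_i\sqrt{p_i}\,r_iv_i$ satisfies $|w|\le C\beta\sqrt N$. By \eqref{eq:sizes},
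\begin{equation}
\label{eq:fit}
|\bar\alpha-\xi_\tau(x)|=|a^\top w|\le C\beta,\qquad
|z_i^\top\bar\theta|\le|z_i^\top\theta^*|+C|v_i||w|\le C\big(1+\beta/\sqrt{\lambda_K}\big).
\end{equation}

\emph{3. The decomposition.} Put $\omega_i=J_i/\E J_i$ and
\[
M=\sum_i\omega_iv_iv_i^\top,\qquad S=\sum_i\sqrt{p_i}\,\omega_i(Y_i-z_i^\top\bar\theta)\,v_i .
\]
Since $L_iJ_i=p_i\omega_i$, formula \eqref{eq:est} reads $\hat\alpha=\bar\alpha+a^\top M^{-1}S$, that is,
\begin{equation}
\label{eq:dec}
\hat\alpha=\bar\alpha+a^\top S+\rho,\qquad\rho=a^\top(M^{-1}-\Id)S .
\end{equation}
We have $\E(\omega_iY_i)=m(X_i)$, so $\E S=0$ by the definition of $\bar\theta$. Hence $S=\sum_i\eta_iv_i$, where $\eta_i$ is $\sqrt{p_i}\,\omega_i(Y_i-z_i^\top\bar\theta)$ minus its mean. By (C4) and \eqref{eq:fit},
\[
\E\eta_i^2\le s^2:=C(1+\beta^2/\lambda_K).
\]
If $\tau=1/2$, then $\eta_i=\sqrt{p_i}\,(Y_i-m(X_i))$ and we take $s^2=C$ instead. Independence, Lemma~\ref{lem:weights} and \eqref{eq:sizes} now give
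\[
\E(a^\top S)^2\le s^2|a|^2\le Cs^2/N,\qquad \E\rho^2=o(h^2)\,Ks^2/N .
\]
The second bound is $o(s^2/N)$, because $Kh^2\to0$. It is also $o(h^4)$, because $Ks^2/N\le CK/(N\lambda_K)=o(h^2)$. Therefore
\begin{equation}
\label{eq:final}
\E\hat\alpha=\bar\alpha+o(h^2),\qquad\Var\hat\alpha\le Cs^2/N .
\end{equation}

Together with \eqref{eq:fit}, this gives the bias and variance bounds for both bandwidths. If $Nh^6=\bigo(1)$, then $s^2$ is bounded, since $\beta^2/\lambda_K\le Ch^3\sqrt N/(h\lambda_K\sqrt N)\to0$. Finally, $N\lambda_K\to\infty$, so in all cases $\E(\hat\alpha-\xi_\tau(x))^2\le C(\beta^2+1/N)$. Markov's inequality, with $N=k$, completes the proof of Theorem~\ref{th:knn}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ex}}

\begin{proof}[Proof of (a)]
Whenever it is defined, $\hat\alpha_\tau=\sum_{i\in\cI}\ell_iY_i$, where the $\ell_i$ depend only on $\bX$ and $\sum_i\ell_iz_i=\be$. For any deterministic $\theta=\theta_n$ with $\be^\top\theta=1$, the Cauchy--Schwarz inequality gives $1\le\sum_{\cI}\ell_i^2\sum_{\cI}(z_i^\top\theta)^2$. The last sum has mean $N\theta^\top G\theta$, so
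\[
1/\Var(\hat\alpha_\tau|\bX)=\OP(N\theta^\top G\theta).
\]
Taking $\theta=\be$ rules out the order $\lambda_K/N$, as $\lambda_K\le1/K\to0$. The order $1/N$ forces $\inf\{\theta^\top G\theta:\be^\top\theta=1\}$ to stay away from zero, which is the second claim.
\end{proof}

For (b) and (c), take $x=0$, $L=\one_{[0,1]}$, $k=\lceil n^{4/5}\rceil$, $h=k/n$ and $K=\lceil\log\log n\rceil$. Let $R$ be uniform on $(0,1)$, and let $T$ be independent of $R$ with $\Pr(T=j)=2^{-j}$, $j\ge1$. In both models $\|X\|=R$, so $\pi_x(t)=t$ and $N=k$. For each fixed $j$ and small $R$, $\langle\phi_j,X\rangle$ will be a constant multiple of $R\one_{T=j}$. Every conditional moment function in (A3) is then linear near zero, and $\lambda_K\asymp2^{-K}$. So (A2)--(A5) and (A7) hold. In both models $\xi_\tau$ is quadratic near $x$ with a Hessian of rank one, the variance in (A6) is Lipschitz, and $F$ is Lipschitz for bounded $u$. This gives (A1), (A6) and (A8). Conditions (A9) and (A10) concern the estimation of $F$, and hold with $\mathcal S_x=\{x\}$, $\varphi=\pi_x$ and $h_F=h$ in the notation of \cite{BB}.

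\begin{proof}[Proof of (b)]
Let $X=R\phi_T$, which satisfies \eqref{eq:D} by Appendix~\ref{app:ass}. Let $\tau=2^{-1/2}$, so that $J_\tau(t)=2t$. Put $g=\sum_j4^{-j}\phi_j$, let $t(u)$ be $\langle g,u\rangle$ truncated to $[-1/4,1/4]$, and define
\[
F(y|u)=y+t(u)H(y),\qquad H(y)=y(1-y)(3-5y),\qquad 0\le y\le1 .
\]
The conditional density lies in $[1/4,7/4]$. Since $\int_0^1yH=0$ and $\int_0^1H=1/12$, and since $J=2Y$ for (W1),
\[
\xi_\tau(u)=\int_0^1\big(1-F(y|u)^2\big)\,\mathrm dy=\frac23-t(u)^2\int_0^1H^2,\qquad m(u)=\frac{\E(Y^2|X=u)}{\E(Y|X=u)}=\frac4{6-t(u)} .
\]
Thus $\xi'_{\tau,x}=0$ and $m'=g/9$, and (C1)--(C5) hold. In Step 2 above,
\[
\bar\alpha-\xi_\tau(x)=\sum_{i\in\cI}p_i(\be^\top A^{-1}z_i)\,r_i,\qquad r_i=\tfrac19\,4^{-T_i}R_i\one_{T_i>K}+\bigo(h^2).
\]
The $\bigo(h^2)$ terms contribute $\bigo(h^2)$, by the argument for \eqref{eq:fit}. If $T_i>K$, then $z_i=\be$, and $\be^\top A^{-1}\be\ge1/(\be^\top A\be)\ge c/N$. With probability tending to one, at least $2^{-K-3}N$ indices have $T_i=K+1$ and $h/4\le R_i\le3h/4$, and they lie in $\cI$ for both bandwidths. Hence
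\[
\bar\alpha-\xi_\tau(x)\ge c\,8^{-K}h-Ch^2 .
\]
Here $8^{-K}/h\to\infty$, $h^2\asymp k^{-1/2}$ and $s^2$ is bounded, so \eqref{eq:final} gives both claims.
\end{proof}

\begin{proof}[Proof of (c)]
Choose integers $1=n_0<n_1<\cdots$ so that $K\ge2$ and $2h\le n_{l-1}^{-2}$ when $n=n_l$. On the event $n_l^{-2}<R\le n_{l-1}^{-2}$, with $K=K_{n_l}$, set
\[
X=\frac R2\one_{T<K}\,\phi_T+\frac{1+(R/2)^2\one_{T=1}}{4n_l^2}\,\phi_K+\zeta\phi_{K+1}.
\]
The first two coefficients are at most $R/2$, and $\zeta\ge0$ is chosen to make $\|X\|=R$. Let $Y=\langle\phi_1,X\rangle^2+\varepsilon$ with independent standard Gaussian noise, so that $\xi_{1/2}(u)=\langle\phi_1,u\rangle^2$ and $\xi_{1/2}(x)=0$.

Take $n=n_l$. With probability tending to one, all active observations have $n^{-2}<R_i\le2h$, and therefore
\[
\xi_{1/2}(X_i)=-1+4n^2\langle\phi_K,X_i\rangle,\qquad i\in\cI .
\]
With probability tending to one they also include three curves with $T_i=1$, and one with $T_i=j$ for each $j<K$, so the design has full rank. Least squares reproduces affine functions. Given $\bX$, each estimator is thus Gaussian with mean $-1$.
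\end{proof}

\end{document}
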